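\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[textwidth=14.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\conv}{conv}

\title{Complex P-Tensors, Numerical Ranges, and \\ Eigenvalues of Symmetric Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

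\begin{document}

\maketitle
\begin{abstract}
Let $\A$ be a complex symmetric tensor of dimension $n$ and of even or odd order $m\geq 3$. Let $W(\A)$ be the set of values of its form on the complex vectors $\y$ with all $y_j^m\geq 0$ and $\sum_j y_j^m=1$. Every complex eigenvalue of $\A$ is shown to belong to $W(\A)$ when $n\geq 3$, and to the convex hull of $W(\A)$ for all $n$. This Rayleigh--Ritz theorem extends the equivalence of symmetric P-matrices and positive definite matrices to all orders, provided that the homogeneous P-tensor condition of Ding, Luo and Qi is imposed on complex vectors. A symmetric tensor satisfies this condition if and only if $W(\A)$ lies in the open right half-plane, and if and only if $\det(\A+\D)\neq 0$ for all diagonal $\D$ with nonnegative real parts. Such tensors form the largest open convex set of nonsingular symmetric tensors that contains the diagonal tensors with positive real parts. As an application, the whole spectrum of an even-order real symmetric tensor is enclosed in an ellipse whose foci are the extreme H-eigenvalues and whose shape depends only on $m$. The ellipse is exact for $m=4$. The exact eigenvalue region of completely positive tensors is also determined.

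  \vskip 12pt
  \noindent {\bf Key words.} {P-tensor, symmetric tensor, eigenvalue, numerical range, determinant, positive definite tensor}

  \vskip 12pt
  \noindent {\bf AMS subject classifications. }{15A18, 15A60, 15A69, 15B48}
\end{abstract}

%=====================================================================

\section{Introduction}

Fiedler and Pt\'ak \cite{FP62} showed that a real matrix has positive principal minors exactly when it reverses the sign of no nonzero vector. Such matrices are called P-matrices. The symmetric ones are the positive definite matrices, and so they form a convex cone. The link between the determinant and the quadratic form is the Rayleigh--Ritz theorem: every eigenvalue of a real symmetric matrix is a value of its form on the real unit sphere.

Song and Qi \cite{SQ15} carried the sign condition over to tensors and proved that the symmetric P-tensors of even order are the positive definite (PD) tensors. Ding, Luo and Qi \cite{DLQ15} then gave a homogeneous definition which makes sense in every order. They proposed symmetric P- and P$_0$-tensors as the odd-order counterparts of PD and positive semidefinite (PSD) tensors. Two parts of the matrix theory are still missing from this picture. First, the symmetric P-tensors of odd order need not form a convex set. Second, the determinant has disappeared, since even a PD tensor can be singular. Indeed, the determinant is the product of all $n(m-1)^{n-1}$ complex eigenvalues \cite{Qi05,HHLQ13}, whereas the variational principles of Qi \cite{Qi05} and Lim \cite{Lim05} concern only eigenvalues with real eigenvectors.

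The other eigenvalues are usually located by Ger\v{s}gorin- and Brauer-type sets (see, e.g., \cite{Qi05,LLK14,LL15}). These sets use only the moduli of the off-diagonal entries and gain nothing from symmetry. Ke, Li and Ng \cite{KLN16} defined numerical ranges of general tensors through norms and inner products. The recent bounds for PD tensors in \cite{SNS26} assume that the spectrum is real. To our knowledge, no Rayleigh--Ritz theorem covering the whole spectrum of a symmetric tensor is available. The matrix proof breaks down because, in the identity $\A\z^m=\lambda\sum_j z_j^m$, the sum may vanish.

In this paper we prove such a theorem. The real sphere is replaced by
$$
\Gamma=\Big\{\y\in\C^n:\ y_j^m\geq 0 \text{ for all } j,\ \ \sum_{j=1}^n y_j^m=1\Big\}.
$$
\emph{Every eigenvalue of a complex symmetric tensor of dimension $n\geq3$ is a value of its form on $\Gamma$} (Theorem \ref{thm_main}). Equivalently, a form of degree $m$ in at least three variables with no zero on $\Gamma$ defines a smooth projective hypersurface. The real points of $\Gamma$ make up the unit sphere of the $m$-norm when $m$ is even, and its nonnegative part when $m$ is odd. Thus positive definiteness and strict copositivity are the restrictions to real vectors of a single condition, $\re\A\y^m>0$ on $\Gamma$.

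For symmetric tensors, this condition turns out to be the definition of \cite{DLQ15} read over $\C$. With it, both convexity and a determinantal characterization return in every order (Theorems \ref{thm_equiv} and \ref{thm_cone}). For real tensors the complex condition is stronger than the original one, as it must be in order to exclude singular tensors. The main theorem also gives sharp, dimension-free information about tensors that fail this condition. For instance, the eigenvalues of the real symmetric fourth-order tensors with H-eigenvalues in $[-1,1]$ fill exactly the ellipse $|\lambda-1|+|\lambda+1|\leq 6$.

Several ingredients are classical. The set $\Gamma$ is the polyhedron which Pham \cite{Pham65} found as a deformation retract of the hypersurface $\sum_j z_j^m=1$. The quotient \eqref{eq_avg} below is in the spirit of Lumer's numerical range \cite{Lumer61}. For $m=2$, the main theorem follows from the results of Brickman \cite{Brickman61} and Calabi \cite{Calabi64} on pairs of real quadratic forms, which also need $n\geq 3$. For polynomials supported on circuits, zero-free orthants were related to the discriminant by Forsg{\aa}rd \cite{Forsgard16}. The new step is Lemma \ref{lem_disc}. It uses the conformal map onto the exterior of an $m$-star (see, e.g., \cite{BH94}) to attach to each complex vector a holomorphic disc whose boundary lies over $\Gamma$.

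Section 2 contains the definitions. The Rayleigh--Ritz theorem is proved in Section 3, and the cones of complex P- and P$_0$-tensors are described in Section 4. Section 5 treats real symmetric tensors and Section 6 treats structured tensors. Section 7 closes with two questions.

%=====================================================================

\section{Definitions and Basic Properties}

Throughout, $m\geq 3$ and $\omega=e^{2\pi\ii/m}$. The space of $m^{\rm th}$-order $n$-dimensional \emph{complex} symmetric tensors is denoted by $S_{m,n}$. For $\A\in S_{m,n}$ and $\z\in\C^n$, put
$$
(\A\z^{m-1})_j=\sum_{j_2,\dots,j_m}a_{jj_2\dots j_m}z_{j_2}\cdots z_{j_m},\qquad \A\z^m=\z^\top\A\z^{m-1}.
$$
The transpose involves no conjugation. A symmetric tensor is determined by its form $\A\z^m$, whose gradient is $m\A\z^{m-1}$. We write $\z^{[m-1]}=(z_j^{m-1})_j$, $|\z|=(|z_j|)_j$ and $\|\z\|=(\sum_j|z_j|^m)^{1/m}$. A diagonal tensor $\D$ has the form $\sum_j d_jz_j^m$, and $\I$ is the one with all $d_j=1$. The inequalities $\re\D\geq0$ and $\re\D>0$ refer to all the $d_j$.

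If $\A\z^{m-1}=\lambda\z^{[m-1]}$ with $\z\neq{\bf 0}$, then $\lambda$ is an eigenvalue of $\A$. It is an H-eigenvalue if $\A$ and $\z$ are real. The set of eigenvalues is $\sigma(\A)$, and their largest modulus is $\rho(\A)$. The determinant $\det\A$ is the resultant of $\A\z^{m-1}$, normalized by $\det\I=1$. A principal minor is the determinant of a principal subtensor. We need the following known facts.

\begin{lemma}[\cite{Qi05,HHLQ13,Qi13}]\label{lem_known}
  Let $\A\in S_{m,n}$.
  \begin{itemize}
    \item[\rm(a)] The eigenvalues are the roots of the monic polynomial $\det(\lambda\I-\A)$ of degree $n(m-1)^{n-1}$, and $\det\A$ is the product of these roots. In particular, $\A$ is singular, i.e., $\det\A=0$, if and only if $\A\z^{m-1}={\bf 0}$ for some $\z\neq{\bf 0}$.
    \item[\rm(b)] If $\A$ is real and $m$ is even, its smallest and largest H-eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$ are the minimum and the maximum of $\A\x^m$ over real $\x$ with $\|\x\|=1$.
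    \item[\rm(c)] If $\A$ is nonnegative, then $\rho(\A)=\max\{\A\x^m:\x\in\R^n_+,\ \|\x\|=1\}$.
  \end{itemize}
\end{lemma}

\begin{definition}[Complex P- and P$_0$-tensors]\label{def_p}
  A tensor $\A$ is a complex P-tensor if every nonzero $\z\in\C^n$ has an index $j$ with
  $$
  \re\big(\bar z_j^{\,m-1}(\A\z^{m-1})_j\big)>0 .
  $$
  It is a complex P$_0$-tensor if every nonzero $\z\in\C^n$ has an index $j$ for which $z_j\neq0$ and this real part is nonnegative.
\end{definition}

Taking $\A$ real and testing only real vectors, one obtains the P- and P$_0$-tensors of \cite{DLQ15}. The next example shows the two defects of the real notion mentioned in the introduction.

\begin{example}\label{ex_real}
  The tensors with forms $3x_1^2x_2$ and $3x_1x_2^2$ map $\x$ to $(2x_1x_2,x_1^2)^\top$ and $(x_2^2,2x_1x_2)^\top$, so both are P$_0$-tensors in the real sense. Their sum maps $(1,-1)^\top$ to $(-1,-1)^\top$. After adding $\frac14\I$ to each, we have two symmetric P-tensors whose sum is not a P$_0$-tensor.

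  The tensor with form $(x_1^2+x_2^2)^2$ is PD, with $\lambda_{\min}=1$ and $\lambda_{\max}=2$. It is singular, since its gradient vanishes at $(1,\ii)^\top$.
\end{example}

\begin{definition}[Numerical range]
  Let $\Sigma=\{y\in\C:y^m\geq0\}$ be the union of the rays $\omega^k\R_+$, and let $\Gamma=\{\y\in\Sigma^n:\|\y\|=1\}$. For $\A\in S_{m,n}$, define
  $$
  W(\A)=\{\A\y^m:\y\in\Gamma\},\qquad \gamma(\A)=\min_{\y\in\Gamma}\re\A\y^m,\qquad w(\A)=\max_{\y\in\Gamma}|\A\y^m| .
  $$
  We call $W(\A)$ the numerical range of $\A$.
\end{definition}

The set $W(\A)$ is compact. Since $\I\y^m=\|\y\|^m$ on $\Sigma^n$, we have $W(\alpha\A+\beta\I)=\alpha W(\A)+\beta$. Padding vectors with zeros shows that $W(\A)$ contains the numerical range of each principal subtensor.

A point of $\Gamma$ is given by weights $y_j^m\geq0$ with sum one, together with an $m^{\rm th}$ root of unity for each nonzero weight. Hence $\Gamma$ is the join of $n$ sets of $m$ points. A join of $n$ nonempty spaces is $(n-2)$-connected \cite{Milnor56}, which gives the following.

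\begin{lemma}[\cite{Milnor56,Pham65}]\label{lem_join}
  If $n\geq3$, then $\Gamma$ is simply connected.
\end{lemma}

%=====================================================================

\section{The Numerical Range and the Spectrum}

Fix a nonzero $\z\in\C^n$ and write $z_j=r_j\varphi_j$ with $r_j\geq0$ and $|\varphi_j|=1$. Define $\z^\sharp$ by $z_j^\sharp=z_j\bar\varphi_j^{\,m}$. Then
\begin{equation}\label{eq_sharp}
  z_j^\sharp z_j^{m-1}=|z_j|^m,\qquad\text{and}\qquad z_j^\sharp=|z_j|^{2-m}\,\bar z_j^{\,m-1}\ \text{ if } z_j\neq0 .
\end{equation}
For $|u|\leq1$ and $t\in\R$, set
\begin{equation}\label{eq_disc}
  v_j(u)=z_j\big(1+u\bar\varphi_j^{\,m}\big)^{2/m},\qquad \y(t)=e^{-\ii t/m}\,{\bf v}(e^{\ii t}),
\end{equation}
with the principal branch of the power. The base has positive real part for $|u|<1$. Thus ${\bf v}$ is holomorphic in the open unit disc and continuous on the closed disc.

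\begin{lemma}\label{lem_disc}
  The curve $\y(t)$ lies in $\Sigma^n$, and
  \begin{equation}\label{eq_mass}
    y_j(t)^m=r_j^m\big|1+e^{\ii t}\bar\varphi_j^{\,m}\big|^2,\qquad \frac1{2\pi}\int_0^{2\pi}\|\y(t)\|^m\,dt=2\|\z\|^m .
  \end{equation}
  For every $\A\in S_{m,n}$, the function $h(u)=\A{\bf v}(u)^m$ satisfies
  \begin{equation}\label{eq_h}
    h(0)=\A\z^m,\qquad h'(0)=2(\z^\sharp)^\top\A\z^{m-1},\qquad h(e^{\ii t})=e^{\ii t}\A\y(t)^m .
  \end{equation}
  Consequently,
  \begin{equation}\label{eq_avg}
    \frac{(\z^\sharp)^\top\A\z^{m-1}}{\|\z\|^m}=\frac{\int_0^{2\pi}\A\y(t)^m\,dt}{\int_0^{2\pi}\|\y(t)\|^m\,dt}\in\conv W(\A).
  \end{equation}
\end{lemma}
\begin{proof}
  If $|s|=1$, then $(1+s)^2=s|1+s|^2$. With $s=e^{\ii t}\bar\varphi_j^{\,m}$ this gives
  $$
  y_j(t)^m=e^{-\ii t}r_j^m\varphi_j^m\,s\,|1+s|^2=r_j^m|1+s|^2\geq0 .
  $$
  The mean of $|1+s|^2$ over $t$ is $2$, which proves \eqref{eq_mass}. Next, ${\bf v}(0)=\z$ and ${\bf v}'(0)=\frac2m\z^\sharp$. By symmetry, the gradient of the form at $\z$ is $m\A\z^{m-1}$. The chain rule and homogeneity give \eqref{eq_h}. Cauchy's formula now yields
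  $$
  2(\z^\sharp)^\top\A\z^{m-1}=h'(0)=\frac1{2\pi}\int_0^{2\pi}e^{-\ii t}h(e^{\ii t})\,dt=\frac1{2\pi}\int_0^{2\pi}\A\y(t)^m\,dt ,
  $$
  and the equality in \eqref{eq_avg} follows. Finally, $\A\y(t)^m\in\|\y(t)\|^m\,W(\A)$ for every $t$. So the quotient is a weighted mean of points of the compact set $W(\A)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm_main}
  Let $\A\in S_{m,n}$. Then $\sigma(\A)\subseteq\conv W(\A)$. If $n\geq3$, then
  $$
  \sigma(\A)\subseteq W(\A).
  $$
\end{theorem}
\begin{proof}
  Let $\A\z^{m-1}=\lambda\z^{[m-1]}$ with $\z\neq{\bf 0}$. By \eqref{eq_sharp}, the left-hand side of \eqref{eq_avg} equals $\lambda$. This proves the first inclusion.

  Now let $n\geq3$ and suppose that $\lambda\notin W(\A)$. Put $\B=\A-\lambda\I$. The form of $\B$ has no zero on $\Sigma^n\setminus\{{\bf 0}\}$, while $\B\z^{m-1}={\bf 0}$ and hence $\B\z^m=0$. Let ${\bf v}$ and $\y$ be given by \eqref{eq_disc}.

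  We first check that $\y(t)\neq{\bf 0}$ for all $t$. If $\y(t)={\bf 0}$, then \eqref{eq_mass} gives $\varphi_j^m=-e^{\ii t}$ whenever $z_j\neq0$. Choose $c$ with $c^m=-e^{-\ii t}$. Then $c\z\in\Sigma^n\setminus\{{\bf 0}\}$ and $\B(c\z)^m=0$, which is impossible.

  Therefore $t\mapsto\y(t)/\|\y(t)\|$, $0\leq t\leq2\pi m$, is a closed curve in $\Gamma$. By Lemma \ref{lem_join} it is contractible in $\Gamma$, where the form of $\B$ does not vanish. Positive factors do not affect winding numbers, so the closed curve
  $$
  t\mapsto\B\y(t)^m,\qquad 0\leq t\leq 2\pi m,
  $$
  has winding number zero about the origin.

  On the other hand, $h(u)=\B{\bf v}(u)^m$ satisfies $h(0)=h'(0)=0$ by \eqref{eq_h}. Hence $g(u)=h(u)/u$ is holomorphic in the open disc and continuous on the closed disc, and $g(0)=0$. Moreover, $g(e^{\ii t})=\B\y(t)^m\neq0$. By the argument principle, $g(e^{\ii t})$ winds at least once about the origin as $t$ runs over $[0,2\pi]$. The winding number above is thus at least $m$, a contradiction.
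\end{proof}

\begin{remark}
  The hypothesis $n\geq3$ is needed. The binary form $(x_1-e^{\pi\ii/m}x_2)^m$ is singular, but it has no zero on $\Gamma$, because its zeros satisfy $x_1^m=-x_2^m$.

  Also, $\Gamma$ cannot be made smaller, apart from identifying $\y$ with $\omega\y$. Given $\y\in\Gamma$, the tensor with form $(\sum_jy_j^{m-1}x_j)^m$ has the eigenvalue $1$, with eigenvector $\y$. By the equality case of H\"older's inequality, this form takes the value $1$ on $\Gamma$ only at the points $\omega^k\y$.
\end{remark}

The familiar inequalities among the spectral radius, the numerical radius and the norm of a matrix carry over with the same constants.

\begin{corollary}\label{cor_norm}
  For every $\A\in S_{m,n}$,
  $$
  \rho(\A)\leq w(\A)\leq\max_{\z\in\C^n,\ \|\z\|=1}|\A\z^m|\leq2w(\A).
  $$
\end{corollary}
\begin{proof}
  The first inequality follows from Theorem \ref{thm_main}, and the second is trivial. By the mean value property, \eqref{eq_h} and \eqref{eq_mass}, we have $|\A\z^m|=|h(0)|\leq\frac1{2\pi}\int_0^{2\pi}|\A\y(t)^m|\,dt\leq2w(\A)\|\z\|^m$.
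\end{proof}

The other half of the Rayleigh--Ritz theorem says that the extreme values of the form are eigenvalues. This remains true after a diagonal perturbation which leaves $\re\A\y^m$ unchanged on $\Gamma$.

\begin{theorem}\label{thm_rr}
  Let $\A\in S_{m,n}$. There is a real diagonal tensor $\D$ such that $\gamma(\A)$ is an eigenvalue of $\A+\ii\D$. Moreover,
  $$
  \gamma(\A)=\min\big\{\re\lambda:\ \lambda\in\sigma(\A+\ii\D),\ \D\text{ real and diagonal}\big\}.
  $$
\end{theorem}
\begin{proof}
  Let $\y\in\Gamma$ attain $\gamma(\A)$. Put $\B=\A-\gamma(\A)\I$ and ${\bf b}=\B\y^{m-1}$. The function $\re\B\x^m$ is nonnegative on $\Sigma^n$ and vanishes at $\y$. Let ${\bf e}_j$ be the $j$-th unit vector.

  If $y_j\neq0$, then $\y+\epsilon y_j{\bf e}_j\in\Sigma^n$ for small real $\epsilon$ of either sign. Differentiating at $\epsilon=0$ gives $\re(y_jb_j)=0$. Since $y_j^m>0$, we get $b_j=-\ii d_jy_j^{m-1}$ with $d_j$ real.

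  If $y_j=0$, then $\y+\epsilon\omega^k{\bf e}_j\in\Sigma^n$ for $\epsilon>0$. Hence $\re(\omega^kb_j)\geq0$ for $k=0,\dots,m-1$. These numbers add up to zero, so they all vanish. As $m\geq3$, the numbers $1$ and $\omega$ span $\C$ over $\R$, and so $b_j=0$. In this case put $d_j=0$.

  We have obtained $(\A+\ii\D)\y^{m-1}=\gamma(\A)\y^{[m-1]}$. Conversely, for any real diagonal $\D$, the form of $\ii\D$ is purely imaginary on $\Gamma$. Thus $\gamma(\A+\ii\D)=\gamma(\A)$, and Theorem \ref{thm_main} gives $\re\lambda\geq\gamma(\A)$ on $\sigma(\A+\ii\D)$.
\end{proof}

Applied to the tensors $e^{\ii\theta}\A$, this describes every supporting line of $\conv W(\A)$ by eigenvalues. As an illustration, we identify the symmetric tensors whose spectrum stays real, like that of a real symmetric matrix, under all real changes of the diagonal.

\begin{corollary}
  Let $\A\in S_{m,n}$. Then $\sigma(\A+\D)\subset\R$ for all real diagonal $\D$ if and only if either $\A$ is real and diagonal, or $m$ is even and $\A\x^m$ is a real quadratic form in $x_1^{m/2},\dots,x_n^{m/2}$.
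\end{corollary}
\begin{proof}
  By Theorem \ref{thm_rr} for $\pm\ii\A$, all these spectra are real if and only if $W(\A)\subset\R$. Write $\A\x^m=\sum_\alpha c_\alpha\x^\alpha$ and substitute $x_j=r_j\omega^{k_j}$. The result is real for all ${\bf r}\geq{\bf 0}$ and all integer vectors ${\bf k}$ if and only if every $c_\alpha\omega^{\alpha^\top{\bf k}}$ is real. This means that each nonzero $c_\alpha$ is real and has all $\alpha_j\in\{0,m/2,m\}$.
\end{proof}

The last result of this section turns any point of $W(\A)$ into an eigenvalue of a tensor of the same kind. It will show that our later bounds are sharp. For real $\A$, write $\|\A\|_{\R}=\max\{|\A\x^m|:\x\in\R^n,\ \|\x\|=1\}$. Recall that $\A$ is completely positive (CP) if its form is a sum of powers $({\bf u}^\top\x)^m$ with ${\bf u}\in\R^n_+$ \cite{QXX14}.

\begin{proposition}\label{prop_real}
  Let $\A\in S_{m,n}$ be real and let $\lambda\in W(\A)$. Then $\lambda$ is an eigenvalue of a real tensor $\B\in S_{m,m}$ with $\|\B\|_{\R}\leq\|\A\|_{\R}$. If $\A$ is CP, then $\B$ can be chosen CP.
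\end{proposition}
\begin{proof}
  Let $\lambda=\A\y^m$, where $y_j=r_j\omega^{k_j}$, $r_j\geq0$ and $\sum_jr_j^m=1$. Index the coordinates of $\x\in\C^m$ modulo $m$, and define $\B$ by
  $$
  \B\x^m=\sum_{s=0}^{m-1}\A(L_s\x)^m,\qquad (L_s\x)_j=r_jx_{k_j+s}.
  $$
  The matrices $L_s$ are nonnegative, so $\B$ is real, and it is CP if $\A$ is. The norm bound follows from $\sum_s\|L_s\x\|^m=\|\x\|^m$.

  The form of $\B$ is invariant under the shift $(T\x)_k=x_{k+1}$. Differentiating this identity gives $(\B\x^{m-1})_{k+1}=(\B(T\x)^{m-1})_k$. Take $x_k=\omega^k$, so that $T\x=\omega\x$. Then $(\B\x^{m-1})_{k+1}=\omega^{m-1}(\B\x^{m-1})_k$, and hence $\B\x^{m-1}=\mu\x^{[m-1]}$ for some $\mu$. Since $L_s\x=\omega^s\y$, we have $m\mu=\B\x^m=m\lambda$.
\end{proof}

%=====================================================================

\section{Complex P- and P$_0$-Tensor Cones}

The following theorem joins the sign condition, the positivity of the form and the principal minors. The parity of $m$ plays no role in it.

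\begin{theorem}\label{thm_equiv}
  For $\A\in S_{m,n}$, the following statements are equivalent.
  \begin{itemize}
    \item[\rm(i)] $\A$ is a complex P-tensor.
    \item[\rm(ii)] All principal minors of $\A+\D$ are nonzero for every diagonal $\D$ with $\re\D\geq0$.
    \item[\rm(iii)] $\det(\A+\D)\neq0$ for every diagonal $\D$ with $\re\D\geq0$.
    \item[\rm(iv)] $\re\A\y^m>0$ for all $\y\in\Gamma$.
    \item[\rm(v)] $\re\big((\z^\sharp)^\top\A\z^{m-1}\big)>0$ for all nonzero $\z\in\C^n$.
  \end{itemize}
  The same holds for complex P$_0$-tensors, with $\re\D>0$ in {\rm(ii)} and {\rm(iii)} and with weak inequalities in {\rm(iv)} and {\rm(v)}.
\end{theorem}
\begin{proof}
  We treat both versions together, with the P$_0$ case in parentheses.

  (i)$\Rightarrow$(ii). Suppose that a principal subtensor of $\A+\D$ is singular. Pad a null vector of it with zeros to obtain a nonzero $\z\in\C^n$. Then
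  $$
  \bar z_j^{\,m-1}(\A\z^{m-1})_j=-d_j|z_j|^{2m-2}\qquad\text{for all } j .
  $$
  All the real parts are nonpositive (negative wherever $z_j\neq0$), contrary to (i).

  (ii)$\Rightarrow$(iii) is trivial.

  (iii)$\Rightarrow$(iv). By Theorem \ref{thm_rr}, $\A+(\ii\D-\gamma(\A)\I)$ is singular for some real diagonal $\D$. All diagonal entries of the added tensor have real part $-\gamma(\A)$. So (iii) forces $\gamma(\A)>0$ ($\gamma(\A)\geq0$).

  (iv)$\Rightarrow$(v) follows from \eqref{eq_avg}.

  (v)$\Rightarrow$(i). By \eqref{eq_sharp},
  $$
  \re\big((\z^\sharp)^\top\A\z^{m-1}\big)=\sum_{j:\,z_j\neq0}|z_j|^{2-m}\re\big(\bar z_j^{\,m-1}(\A\z^{m-1})_j\big).
  $$
  Hence at least one term of this sum is positive (nonnegative).
\end{proof}

Statement (v) should be compared with \cite[Theorem 2.3]{DLQ15}. There a P-tensor is characterized by the positivity of a weighted sum, with weights that depend on both the vector and the tensor. Here the weights $|z_j|^{2-m}$ serve all symmetric complex P-tensors at once. This accounts for the convexity in the next theorem. Let $P^{\C}_{m,n}$ and $P^{\C}_{0,m,n}$ be the sets of complex P- and P$_0$-tensors in $S_{m,n}$.

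\begin{theorem}\label{thm_cone}
  The set $P^{\C}_{m,n}$ is an open convex cone. Its closure is $P^{\C}_{0,m,n}$, and it is the interior of $P^{\C}_{0,m,n}$. Furthermore, $P^{\C}_{m,n}$ is the largest open convex subset of $S_{m,n}$ which consists of nonsingular tensors and contains all diagonal $\D$ with $\re\D>0$.
\end{theorem}
\begin{proof}
  By Theorem \ref{thm_equiv}, the two sets are $\{\gamma>0\}$ and $\{\gamma\geq0\}$. The function $\gamma$ is continuous, concave and positively homogeneous, and $\gamma(\A+t\I)=\gamma(\A)+t$ for real $t$. This proves the first two assertions.

  The cone $P^{\C}_{m,n}$ contains the stated diagonal tensors by (iv), and its members are nonsingular by (iii). Let $K$ be any open convex set with these two properties, and let $\A\in K$. If $\re\D>0$, then $\frac12(\A+\D)\in K$, so $\A+\D$ is nonsingular. By Theorem \ref{thm_equiv}, $K\subseteq P^{\C}_{0,m,n}$. Since $K$ is open, $K\subseteq P^{\C}_{m,n}$.
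\end{proof}

For real tensors, we recover the property by which P-matrices were first defined.

\begin{corollary}\label{cor_minor}
  Let $\A\in P^{\C}_{m,n}$ be real. Then $\A$ is a P-tensor in the sense of \cite{DLQ15}, and each of its principal minors of dimension $k$ is at least $\gamma(\A)^{k(m-1)^{k-1}}>0$.
\end{corollary}
\begin{proof}
  The first claim is Definition \ref{def_p} restricted to real vectors. The numerical range of a principal subtensor lies in $W(\A)$. By Theorem \ref{thm_main}, its eigenvalues have real parts at least $\gamma(\A)>0$. They are the roots of a real polynomial, so their product is the product of their moduli. Now apply Lemma \ref{lem_known}(a).
\end{proof}

%=====================================================================

\section{Comparison with Real Positive Definiteness}

In this section $\A$ is real. We ask how far its complex eigenvalues can lie from the values of its form on real vectors. We use an averaging device known from the complexification of real polynomials (see, e.g., \cite{MST99}). Fix $\y\in\Gamma$ and let $\ten{G}\in S_{m,n}$ be real. Since $\re(e^{\ii\theta}\y)=\frac12(e^{\ii\theta}\y+e^{-\ii\theta}\bar\y)$, the function $\ten{G}(\re(e^{\ii\theta}\y))^m$ is a real trigonometric polynomial with frequencies $m,m-2,\dots,-m$. Its leading coefficient is $2^{-m}\ten{G}\y^m$. Averaging over the shifts of $\theta$ by multiples of $2\pi/m$ leaves only the frequencies divisible by $m$:
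\begin{equation}\label{eq_trig}
  \frac1m\sum_{k=0}^{m-1}\ten{G}\big(\re(e^{\ii\theta}\omega^k\y)\big)^m=\ell(\ten{G})+2^{1-m}\re\big(e^{\ii m\theta}\,\ten{G}\y^m\big).
\end{equation}
The constant term $\ell(\ten{G})$ is linear in $\ten{G}$, and it vanishes for odd $m$. For even $m$, we have $\ell(\I)=2^{-m}\binom{m}{m/2}$, because $\|\y\|=1$.

\begin{theorem}\label{thm_ellipse}
  Let $m$ be even and put $c_m=\frac12\binom{m}{m/2}$. If $\A\in S_{m,n}$ is real and its H-eigenvalues lie in $[a,b]$, then every $\lambda\in\conv W(\A)$, and in particular every eigenvalue, satisfies
  \begin{equation}\label{eq_ellipse}
    |\lambda-a|+|\lambda-b|\leq c_m(b-a).
  \end{equation}
  For $m=4$, where $c_4=3$, every $\lambda$ satisfying \eqref{eq_ellipse} is an eigenvalue of some real symmetric tensor with H-eigenvalues in $[a,b]$.
\end{theorem}
\begin{proof}
  If $\ten{G}$ is PSD, then \eqref{eq_trig} is nonnegative for all $\theta$, and so $|\ten{G}\y^m|\leq2^{m-1}\ell(\ten{G})$. By Lemma \ref{lem_known}(b), both $\A-a\I$ and $b\I-\A$ are PSD. Adding the two inequalities gives
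  $$
  |\A\y^m-a|+|\A\y^m-b|\leq2^{m-1}(b-a)\,\ell(\I)=c_m(b-a).
  $$
  The region \eqref{eq_ellipse} is convex, so it contains $\conv W(\A)$. By Theorem \ref{thm_main}, it contains $\sigma(\A)$.

  Let $m=4$. The case $a=b$ is trivial, and otherwise we may assume $[a,b]=[-1,1]$. Given $\lambda$ with $|1+\lambda|+|1-\lambda|\leq6$, put $\beta=\frac12(|1+\lambda|-|1-\lambda|)$. Then $|1\pm\lambda|\leq3\pm\beta$. Define a real tensor by
  $$
  \A\x^4=\tfrac14\beta\,(x_1^2+x_2^2)^2+\tfrac18\bar\lambda\,(x_1+\ii x_2)^4+\tfrac18\lambda\,(x_1-\ii x_2)^4 .
  $$
  At $\x=(\cos\theta,\sin\theta)^\top$ we have $4\I\x^4=3+\cos4\theta$, and therefore
  $$
  4(\I\pm\A)\x^4=3\pm\beta+\re\big((1\pm\bar\lambda)e^{4\ii\theta}\big)\geq0 .
  $$
  Thus $\|\A\|_{\R}\leq1$. The form equals $\lambda$ at $2^{-1/4}(1,\ii)^\top\in\Gamma$. Proposition \ref{prop_real} and Lemma \ref{lem_known}(b) complete the proof.
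\end{proof}

Ger\v{s}gorin's theorem gives no bound of this kind. If $(h_{jk})$ is a symmetric Hadamard matrix, the tensor with form $\sum_{j,k}h_{jk}x_j^2x_k^2$ has its H-eigenvalues in $[-\sqrt n,\sqrt n]$, while its Ger\v{s}gorin discs have radius $n-1$.

\begin{corollary}
  Let $m$ be even, and let $\A\in S_{m,n}$ be real and PD with $\lambda_{\max}/\lambda_{\min}<(c_m+1)/(c_m-1)$. Then $\A$ is a complex P-tensor and all its principal minors are positive. For $m=4$ the bound equals $2$ and is best possible.
\end{corollary}
\begin{proof}
  With $[a,b]=[\lambda_{\min},\lambda_{\max}]$, the leftmost point of the ellipse is $\frac12(a+b)-\frac12c_m(b-a)>0$. Apply Theorem \ref{thm_equiv} and Corollary \ref{cor_minor}. The last claim follows from Example \ref{ex_real}.
\end{proof}

We turn to the spectral radius, in both parities. Let $\kappa_m$ be the least constant such that $\rho(\A)\leq\kappa_m\|\A\|_{\R}$ for all real symmetric tensors of order $m$ and any dimension. For even $m$, the norm $\|\A\|_{\R}$ is the largest modulus of an H-eigenvalue.

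\begin{theorem}\label{thm_kappa}
  We have $\kappa_3=\sqrt3$, $\kappa_4=3$, $\kappa_6=10$, and $\lim_{m\to\infty}\kappa_m^{1/m}=2$.
\end{theorem}
\begin{proof}
  By Corollary \ref{cor_norm} and Proposition \ref{prop_real}, $\kappa_m$ is the supremum of $w(\A)$ over real symmetric $\A$ with $\|\A\|_{\R}\leq1$.

  \emph{Upper bounds.} For even $m$, Theorem \ref{thm_ellipse} with $[a,b]=[-1,1]$ gives $\kappa_m\leq c_m$. It also gives $\kappa_4=3$. For odd $m$, apply \eqref{eq_trig} to $\A$, with $\theta$ chosen so that $e^{\ii m\theta}\A\y^m\geq0$. Since the arguments of the $y_j$ are multiples of $2\pi/m$, we obtain
  $$
  \kappa_m\leq\frac{2^{m-1}}m\max_\theta\sum_{k=0}^{m-1}\Big|\cos\Big(\theta+\frac{2\pi k}m\Big)\Big|^m .
  $$
  In both cases $\kappa_m\leq2^{m-1}$. For $m=3$, the three cosines have sum $0$ and sum of squares $3/2$. Their moduli are therefore $p$, $q$ and $s=p+q$, with $pq=s^2-3/4$. The sum of their cubes is $\frac94s-s^3\leq\frac34\sqrt3$. Hence $\kappa_3\leq\sqrt3$.

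  \emph{Orders three and six.} Let $V_k(\x)=\prod_{1\leq j<l\leq k}(x_j-x_l)$. If $\x\in\R^3$ has largest entry $p$ and smallest entry $q$, then $|V_3(\x)|\leq(p-q)^3/4$. It follows that
  $$
  |V_3(\x)|\leq|p|^3+|q|^3,\qquad V_3(\x)^2\leq2(p^6+q^6).
  $$
  So the cubic $V_3$ and the sextic $x_1^6+x_2^6+x_3^6-V_3^2$ both have $\|\cdot\|_{\R}\leq1$. The vector of the three cube roots of unity lies in $\Sigma^3$ for $m=3$ and $m=6$. At this vector $V_3^2=-27$ and $\|\cdot\|^m=3$. Thus $\kappa_3\geq\sqrt{27}/3=\sqrt3$ and $\kappa_6\geq30/3=10=c_6$.

  \emph{Large orders.} Fix $k\geq3$. In the Vandermonde determinant, replace each power $x^l$, $1\leq l<k$, by the monic Chebyshev polynomial of degree $l$, which is bounded by $2^{1-l}$ on $[-1,1]$. Hadamard's inequality gives the classical estimate
  $$
  |V_k(\x)|\leq k^{k/2}\,2^{-(k-1)(k-2)/2},\qquad\x\in[-1,1]^k .
  $$
  Write $m=q\binom k2+r$ with $0\leq r<\binom k2$, and consider the form $V_k(\x)^qx_1^r$. Choose $m^{\rm th}$ roots of unity $\eta_j$ tending to $e^{2\pi\ii j/k}$ as $m\to\infty$. Then $k^{-1/m}\eta\in\Gamma$ and $|V_k(\eta)|\to k^{k/2}$. Real unit vectors lie in $[-1,1]^k$, so
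  $$
  \kappa_m\geq\frac1k\Big((1+o(1))\,2^{(k-1)(k-2)/2}\Big)^q .
  $$
  Hence $\liminf\kappa_m^{1/m}\geq2^{(k-2)/k}$. Letting $k\to\infty$ finishes the proof.
\end{proof}

In particular, the constant $c_m$ in \eqref{eq_ellipse} is also best possible for $m=6$, and its exponential growth rate cannot be lowered.

%=====================================================================

\section{Structured Tensors}

It is shown in \cite{DLQ15} that H-tensors with nonnegative diagonal entries, Laplacian and signless Laplacian tensors, and CP tensors are P$_0$-tensors. We examine these classes over $\C$.

The comparison tensor $\ten{M}(\A)$ has diagonal entries $|a_{j\dots j}|$ and off-diagonal entries $-|a_{j_1\dots j_m}|$. One calls $\A$ an H-tensor if $\ten{M}(\A)=s\I-\B$ with $\B$ nonnegative and $s\geq\rho(\B)$, and a nonsingular H-tensor if $s>\rho(\B)$.

\begin{proposition}
  A symmetric H-tensor with nonnegative diagonal entries is a complex P$_0$-tensor. A symmetric nonsingular H-tensor with positive diagonal entries is a complex P-tensor. The Laplacian and signless Laplacian tensors of an $m$-uniform hypergraph are complex P$_0$-tensors.
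\end{proposition}
\begin{proof}
  For $\y\in\Gamma$ we have $y_j^m=|y_j|^m$. By Lemma \ref{lem_known}(c),
  $$
  \re\A\y^m\geq\ten{M}(\A)|\y|^m\geq s-\rho(\B).
  $$
  The forms of the two Laplacians are sums over the edges $e$ of $\sum_{j\in e}y_j^m\mp m\prod_{j\in e}y_j$. Each summand has nonnegative real part on $\Gamma$, by the inequality of arithmetic and geometric means. Now apply Theorem \ref{thm_equiv}.
\end{proof}

The cone $P^{\C}_{m,n}$ is not limited to H-tensors. The cubic $x_1^3+3x_1x_2^2+x_2^3$ has $\gamma=1-2^{-1/3}>0$, although the form of its comparison tensor is negative at $(1,1)^\top$.

CP tensors behave differently. Their H-eigenvalues are nonnegative, but other eigenvalues can enter the left half-plane. Define
$$
\Lambda_m=\Big\{Re^{\ii\phi}:\ R\geq0,\ \ 0\leq\phi\leq2\pi,\ \ R^{1/m}\cos\frac{\phi-\pi}m\leq\cos\frac\pi m\Big\}.
$$

\begin{theorem}\label{thm_cp}
  Every eigenvalue of a CP tensor $\A$ of order $m$ lies in $\rho(\A)\Lambda_m$. Conversely, every point of $\Lambda_m$ is an eigenvalue of an $m$-dimensional CP tensor of order $m$ with spectral radius at most $1$. In particular, the eigenvalues of a CP tensor satisfy the sharp bound
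  $$
  \re\lambda\geq-\cos^m(\pi/m)\,\rho(\A).
  $$
\end{theorem}
\begin{proof}
  Let $\Pi=\conv\{1,\omega,\dots,\omega^{m-1}\}$. In polar coordinates, one sees that $\Lambda_m$ is the image of the triangle with vertices $0,1,\omega$ under $\zeta\mapsto\zeta^m$. Hence $\Lambda_m=\{\zeta^m:\zeta\in\Pi\}$.

  We claim that $\Lambda_m$ is convex. As $\zeta$ moves along the segment from $1$ to $\omega$, the point $\zeta^m$ traces the boundary of $\Lambda_m$, which is a simple closed curve. Its tangent has argument $(m-1)\arg\zeta$ plus a constant. This argument increases by $2\pi-2\pi/m$ in total, and the exterior angle at the corner $1$ is $2\pi/m$. So the tangent turns monotonically through $2\pi$, which proves the claim.

  Let $\A\x^m=\sum_k({\bf u}_k^\top\x)^m$ with ${\bf u}_k\in\R^n_+$, and let $\y\in\Gamma$. Then ${\bf u}_k^\top\y\in({\bf u}_k^\top|\y|)\,\Pi$. Since $\Lambda_m$ is convex and contains $0$, Lemma \ref{lem_known}(c) gives
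  $$
  \A\y^m\in\sum_k({\bf u}_k^\top|\y|)^m\Lambda_m=(\A|\y|^m)\,\Lambda_m\subseteq\rho(\A)\Lambda_m .
  $$
  By Theorem \ref{thm_main}, $\sigma(\A)\subseteq\conv W(\A)\subseteq\rho(\A)\Lambda_m$.

  Conversely, let $\zeta=\sum_kp_k\omega^k$ with $p_k\geq0$ and $\sum_kp_k=1$. Put $u_k=p_k^{1-1/m}$ and $y_k=p_k^{1/m}\omega^k$. The CP tensor with form $({\bf u}^\top\x)^m$ has $\|\cdot\|_{\R}\leq1$ by H\"older's inequality, and its value at $\y\in\Gamma$ is $\zeta^m$. By Proposition \ref{prop_real}, $\zeta^m$ is an eigenvalue of a CP tensor $\B\in S_{m,m}$ with $\|\B\|_{\R}\leq1$. Lemma \ref{lem_known}(c) gives $\rho(\B)\leq1$.

  Finally, $\Lambda_m$ is convex and symmetric about the real axis. Its least real part is therefore attained on that axis, at $-\cos^m(\pi/m)$.
\end{proof}

%=====================================================================

\section{Conclusions}

For a symmetric tensor of any order, Pham's polyhedron $\Gamma$ plays the part that the real sphere plays for a symmetric matrix. The values of the form on $\Gamma$ include all complex eigenvalues when $n\geq3$, and their convex hull includes them for every $n$. As a result, the symmetric complex P-tensors are characterized both by the positivity of a form and by a determinant, and they constitute a convex cone in odd as well as even orders. The same theorem yields the exact eigenvalue regions of real symmetric fourth-order tensors and of CP tensors.

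Two questions are left open. We have not determined $\kappa_m$ for $m=5$ or $m\geq7$. For even $m\geq6$, we also do not know the exact region filled by the eigenvalues inside the ellipse \eqref{eq_ellipse}.

%=====================================================================

\end{document}
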